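# p-Conductance Duality via Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The main structural theorem of *p-conductance learning* says that the p-conductance between two probability measures on a graph is the reciprocal of a Beckmann flow cost. It specializes to a `maxflow`-`mincut` identity at $p=1$, an effective resistance formula at $p=2$, and a 1-Wasserstein formula at $p=\infty$. The original proof invokes gauge duality, linear programming duality and Kantorovich–Rubinstein duality. We prove the full statement without invoking any duality or separation theorem. One least-squares problem produces the optimal flow for every $p\in[1,\infty]$, and at most one rank-one matrix update per vertex turns a flow into a coupling. Beyond linear algebra, we use only Hölder's inequality and the existence of minima on compact sets.

## 1 Introduction

Graph-based semi-supervised learning extends a few known labels to a whole graph, usually by minimizing an energy (Zhu et al., 2003; Calder et al., 2020). Anonymous (n.d.) proposes to encode two classes as probability measures $\mu,\nu$ and to minimize the $p$-energy of a potential $\varphi$ under the constraint $\varphi^\top(\mu-\nu)=1$. The main theorem of that paper describes the optimal value $\mathcal C_p(\mu,\nu)$ in terms of flows, cuts, resistance and transport.

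Reciprocity between potentials and flows has a long history, which includes the `maxflow`-`mincut` theorem (Ford & Fulkerson, 1962) and the study of $p$-resistances (Alamgir & von Luxburg, 2011). For general $p$ it is derived from gauge duality (Freund, 1987; Friedlander et al., 2014), from the Hahn–Banach theorem (see Gournay, 2026, for a recent short proof of a closely related identity), or, when $1<p<\infty$, from nonlinear electrical currents (see Cosco et al., 2021).

The Wasserstein formula needs a further step, from flows to couplings. This step is commonly supplied by Kantorovich–Rubinstein duality (Montrucchio & Pistone, 2019; Peyré, 2025) or by decomposing the flow into paths and cycles.

We handle both steps by relaxing a constraint and examining the defect. If a flow is allowed to violate conservation, its error is a function on the vertices. It is therefore a potential, and the definition of $\mathcal C_p$ forces the smallest error to be zero. If a coupling is allowed a negative diagonal, then every flow from $\mu$ to $\nu$ already gives one, and each negative entry can be removed by a formula.

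### 1.1 Our contributions

**A shorter complete proof.** We reprove Theorems 3.4 and 3.8 and Corollaries 3.9 and 3.10 of Anonymous (n.d.). These comprise the general duality and the full versions of that paper's three main results, Theorems 3.1–3.3. Its separate results on random thresholding, stability and solver convergence are not considered here. Our proof has two substantive steps:

- **Every $p\in[1,\infty]$:** a least-squares fit gives an optimal flow, with no separate argument at the endpoints (Lemma 3.2).
- **$p=\infty$:** explicit rank-one updates give a coupling that costs no more than the flow (Lemma 3.3).

**Sources of the ideas.** The theorem is not new, and the tools are classical. Lemma 3.2 uses the nearest-point argument behind the separating hyperplane theorem (von Neumann & Morgenstern, 1944; see also Gilbert, 1966). Projection onto divergences of bounded vector fields is the basis of the total variation algorithm of Chambolle (2004). In Lemma 3.3, recording transit on the diagonal goes back to Orden (1956), and bypassing transit points by the triangle inequality is a familiar idea from the transshipment problem. The case $p=2$ is the usual proof of Dirichlet's principle. What we contribute is an arrangement of these ideas that removes the intermediate theorems.

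**Organization.** Section 2 fixes notation. Section 3 states the theorem and the two lemmas and compares the proof with earlier ones. Section 4 poses a question. The proofs are in Appendix A.

## 2 Background and Problem Formulation

### 2.1 Preliminaries

Throughout, $G=(V,E,w)$ is a finite connected graph with positive edge weights, $\mu\ne\nu$ are probability measures on $V$, and $b=\mu-\nu$. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_y$ for the indicator of a vertex $y$.

Orient the edges arbitrarily and let $B$ be the incidence matrix, so that $(B^\top\varphi)_e=\varphi(x)-\varphi(y)$ for $e=(x,y)$. The Laplacian $L=B\operatorname{diag}(w)B^\top$ has kernel $\mathbb R\mathbf 1$ and pseudoinverse $L^\dagger$.

A *flow* is a vector $J\in\mathbb R^E$. We also record it as a nonnegative $V\times V$ matrix $F_J$. For each oriented edge $e=(x,y)$, set $F_J(x,y)=\max(J_e,0)$ and $F_J(y,x)=\max(-J_e,0)$, and set all other entries to zero. Then
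$$F_J\mathbf 1-F_J^\top\mathbf 1=BJ. \tag{1}$$

### 2.2 The conductance and transportation programs

Fix $p\in[1,\infty]$ and let $1/p+1/q=1$. Put $s_e=w_e^{1/p}$ if $p<\infty$ and $s_e=w_e$ if $p=\infty$, and let $S=\operatorname{diag}(s)$. Define the energy of a potential and the norm of a flow by
$$\mathcal E(\varphi)=\|SB^\top\varphi\|_p,\qquad \|J\|_*=\|S^{-1}J\|_q .$$
These are the objectives used by Anonymous (n.d.):

| | $\mathcal E(\varphi)$ | $\lVert J\rVert_*$ |
|---|---|---|
| $p=1$ | $\sum_e w_e\lvert(B^\top\varphi)_e\rvert$ | $\max_e \lvert J_e\rvert/w_e$ |
| $1<p<\infty$ | $\big(\sum_e w_e\lvert(B^\top\varphi)_e\rvert^p\big)^{1/p}$ | $\big(\sum_e w_e^{1-q}\lvert J_e\rvert^q\big)^{1/q}$ |
| $p=\infty$ | $\max_e w_e\lvert(B^\top\varphi)_e\rvert$ | $\sum_e \lvert J_e\rvert/w_e$ |

The *$p$-conductance* and the *Beckmann cost* are
$$\mathcal C_p=\min\{\mathcal E(\varphi):\varphi^\top b=1\},\qquad \mathcal B_q=\inf\{\|J\|_*:BJ=b\}.$$
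Adding a constant to $\varphi$ changes neither $\mathcal E(\varphi)$ nor $\varphi^\top b$, and by connectivity $\mathcal E$ is a norm on mean-zero vectors. Hence $\mathcal C_p$ is attained, at some $\varphi_\star$, and is positive.

In the next two linear programs, $K$ and $F$ are matrices supported on ordered pairs of adjacent vertices, and $(x,y)$ ranges over those pairs:
$$\texttt{mincut}=\min_{K,\varphi}\Big\{\sum_{(x,y)}w_{xy}K(x,y):\ K\ge0,\ K(x,y)\ge\varphi(x)-\varphi(y),\ \varphi^\top b\ge1\Big\},$$
$$\texttt{maxflow}=\max_{F,f}\big\{f:\ f\ge0,\ 0\le F(x,y)\le w_{xy},\ F\mathbf 1-F^\top\mathbf 1=fb\big\}.$$

Finally, let $d$ be the shortest path metric for the edge lengths $1/w_e$. For any real $V\times V$ matrix $\pi$, put $\operatorname{cost}(\pi)=\sum_{x,y}d(x,y)\pi(x,y)$. A *coupling* is a nonnegative matrix with row sums $\mu$ and column sums $\nu$. The *1-Wasserstein distance* $\mathcal W_1$ is the least cost of a coupling.

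## 3 Duality for the p-conductance program

We begin with the full statement.

**Theorem 3.1** (Beckmann duality and its special cases; Anonymous, n.d.)**.** *Let $G$ be connected and let $\mu\neq\nu$.*

*(a) For every $p\in[1,\infty]$, the Beckmann cost is attained and $\mathcal C_p=1/\mathcal B_q$.*

*(b) The programs `mincut` and `maxflow` are a dual pair, and $\mathcal C_1=\texttt{mincut}=\texttt{maxflow}$.*

*(c) With $R=b^\top L^\dagger b$ the effective resistance, $\mathcal C_2^2=1/R$, and the unique mean-zero minimizer is $L^\dagger b/R$.*

*(d) $\mathcal C_\infty=1/\mathcal W_1$.*

Theorem 3.1 is proved in Appendix A from the two lemmas below.

### 3.1 Flows and couplings

The first lemma supplies the flow in parts (a) and (b).

**Lemma 3.2** (The least-squares flow is exact)**.** *Let $p\in[1,\infty]$. There is a flow $J$ with $\|J\|_*\le1$ and $BJ=\mathcal C_p\,b$.*

The flow is found by minimizing the Euclidean length of $\mathcal C_p b-BJ$. This objective is quadratic for every $p$, so the nonsmoothness of $\mathcal E$ at $p=1,\infty$ plays no role. The second lemma supplies the coupling in part (d).

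**Lemma 3.3** (A negative diagonal can be removed)**.** *Let $\pi$ be a real matrix with row sums $\mu$, column sums $\nu$ and nonnegative off-diagonal entries. Then some coupling has cost at most $\operatorname{cost}(\pi)$.*

For example, the unit flow along a path $1\to2\to3$ gives the matrix on the left. One update gives the coupling on the right:
$$\begin{pmatrix}0&1&0\\0&-1&1\\0&0&0\end{pmatrix}+(\mathbf 1_1-\mathbf 1_2)(\mathbf 1_3-\mathbf 1_2)^\top=\begin{pmatrix}0&0&1\\0&0&0\\0&0&0\end{pmatrix}.$$
Lemmas 3.2 and 3.3 are proved in Appendix A.

### 3.2 Comparison with earlier proofs

Part (a) is a special case of gauge duality and of the Hahn–Banach theorem, so quoting either gives a brief derivation that leaves the existence step inside the citation. We compare proofs with that step included.

**Flows.** The closest recent argument we know is that of Gournay (2026, Theorem 3.3). It builds a feasible flow from paths and separates a ball from the affine space of feasible flows. It then shows that the separating functional is a gradient, and lets the radius of the ball approach the optimum. Lemma 3.2 works on the vertices and at the exact value $\mathcal C_p$. It keeps only the nearest-point computation underlying separation and needs none of the other three steps. The proof through the Euler–Lagrange equation is also short for $1<p<\infty$, but it needs subgradients or a limit in $p$ to reach the endpoints, where parts (b) and (d) lie.

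**Couplings.** Peyré (2025, Proposition 6.23) combines Kantorovich–Rubinstein duality with linear programming duality. The combinatorial alternative cancels cycles, extracts source-to-sink paths, proves that this process terminates, and assembles the paths into a coupling. Lemma 3.3 replaces either route with one formula, applied at most once per vertex.

## 4 Future directions

The least-squares problem in Lemma 3.2 uses the value $\mathcal C_p$, which is harmless in a proof but unavailable to a solver. For $f\ge0$, Theorem 3.1(a) shows that $\min_{\|J\|_*\le1}\|fb-BJ\|_2$ vanishes exactly when $f\le\mathcal C_p$. Can a search over $f$ compete with the semismooth Newton method of Anonymous (n.d.)?

## Broader Impact Statement

This note reproves a known theorem and introduces no new model or dataset.

## References

Morteza Alamgir and Ulrike von Luxburg. Phase transition in the family of p-resistances. *Advances in Neural Information Processing Systems*, 24, 2011.

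Anonymous. Graph-based semi-supervised learning via p-conductances. Manuscript under double-blind review, n.d.

Jeff Calder, Brendan Cook, Matthew Thorpe, and Dejan Slepčev. Poisson learning: Graph based semi-supervised learning at very low label rates. In *International Conference on Machine Learning*, 2020.

Antonin Chambolle. An algorithm for total variation minimization and applications. *Journal of Mathematical Imaging and Vision*, 20:89–97, 2004.

Clément Cosco, Shuta Nakajima, and Florian Schweiger. Asymptotics of the p-capacity in the critical regime. arXiv:2112.03661, 2021.

L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

Robert M. Freund. Dual gauge programs, with applications to quadratic programming and the minimum-norm problem. *Mathematical Programming*, 38, 1987.

Michael P. Friedlander, Ives Macêdo, and Ting Kei Pong. Gauge optimization and duality. *SIAM Journal on Optimization*, 24(4), 2014.

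Elmer G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM Journal on Control*, 4(1):61–80, 1966.

Antoine Gournay. Transport problems and reduced $\ell^p$-cohomology in degree one. arXiv:2612.42940, 2026.

Luigi Montrucchio and Giovanni Pistone. Kantorovich distance on a finite metric space. arXiv:1905.07547, 2019.

Alex Orden. The transhipment problem. *Management Science*, 2(3):276–285, 1956.

Gabriel Peyré. Optimal transport for machine learners. arXiv:2505.06589, 2025.

John von Neumann and Oskar Morgenstern. *Theory of Games and Economic Behavior*. Princeton University Press, 1944.

Xiaojin Zhu, Zoubin Ghahramani, and John Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *International Conference on Machine Learning*, 2003.

## A Proofs from Section 3

Every potential $\varphi$ satisfies
$$\mathcal C_p\,\varphi^\top b\ \le\ \mathcal E(\varphi)\ =\ \max_{\|J\|_*\le1}\varphi^\top BJ. \tag{2}$$
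The inequality is trivial if $\varphi^\top b\le0$. Otherwise it is the definition of $\mathcal C_p$ applied to $\varphi/(\varphi^\top b)$.

The equality is Hölder's inequality $u^\top v\le\|u\|_p\|v\|_q$ for $u=SB^\top\varphi$ and $v=S^{-1}J$, together with its equality case. Explicitly, for $u\neq0$ the maximum is attained at $v_e=\operatorname{sign}(u_e)(|u_e|/\|u\|_p)^{p-1}$ if $p<\infty$, with $v_e=0$ where $u_e=0$. If $p=\infty$, it is attained at the signed basis vector of a largest $|u_e|$.

**Proof of Lemma 3.2.** Among the flows in the compact ball $\|J\|_*\le1$, choose one whose residual
$$\varphi=\mathcal C_p\,b-BJ$$
has least Euclidean length. Apply (2) to this $\varphi$. It gives a flow $J'$ in the ball whose residual $\varphi'=\mathcal C_p\,b-BJ'$ satisfies $\varphi^\top\varphi'\le0$. For $0<t<1$ the flow $(1-t)J+tJ'$ also lies in the ball, so
$$\|\varphi\|_2^2\le\|(1-t)\varphi+t\varphi'\|_2^2\le(1-t)\|\varphi\|_2^2+t^2\|\varphi'\|_2^2 .$$
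Thus $\|\varphi\|_2^2\le t\|\varphi'\|_2^2$ for all such $t$, and $\varphi=0$. □

**Proof of Lemma 3.3.** Suppose $\pi(y,y)=-\delta<0$. Since $\nu(y),\mu(y)\ge0$, the off-diagonal entries of column $y$ sum to at least $\delta$, and so do those of row $y$. Normalizing them gives probability vectors $\alpha,\beta$ that vanish at $y$ and satisfy $\delta\alpha(x)\le\pi(x,y)$ and $\delta\beta(z)\le\pi(y,z)$ for $x,z\ne y$. Replace $\pi$ by
$$\pi+\delta\,(\alpha-\mathbf 1_y)(\beta-\mathbf 1_y)^\top .$$
Both factors sum to zero, so the row and column sums are unchanged. The cost changes by
$$\delta\sum_{x,z}\alpha(x)\beta(z)\big(d(x,z)-d(x,y)-d(y,z)\big)\le0 .$$
The entry $(y,y)$ becomes zero, the rest of row $y$ and column $y$ stays nonnegative, and no other entry decreases. The number of negative entries therefore drops, and after at most $|V|$ updates we have a coupling. □

**Proof of Theorem 3.1.** *(a)* If $BJ=fb$ for a scalar $f$, then (2) gives
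$$f=\varphi_\star^\top BJ\le\mathcal C_p\|J\|_* . \tag{3}$$
Taking $f=1$ shows $\mathcal B_q\ge1/\mathcal C_p$. The flow of Lemma 3.2, divided by $\mathcal C_p$, attains this bound.

*(b)* In `mincut`, the best $K$ for a given $\varphi$ is $K(x,y)=\max(\varphi(x)-\varphi(y),0)$, with objective $\mathcal E(\varphi)$. By (2) this is at least $\mathcal C_1$, with equality at $\varphi_\star$.

If $(F,f)$ is feasible for `maxflow`, the net flow $J_{(x,y)}=F(x,y)-F(y,x)$ satisfies $\|J\|_*\le1$ and $BJ=fb$. Hence $f\le\mathcal C_1$ by (3). Conversely, for the flow $J$ of Lemma 3.2, the pair $(F_J,\mathcal C_1)$ is feasible by (1).

The two programs are formal duals. Attach multipliers $F(x,y)\ge0$ and $f\ge0$ to the last two constraints of `mincut`. The variables $K\ge0$ then give the capacity bounds, and the free variables $\varphi$ give $F\mathbf 1-F^\top\mathbf 1=fb$.

*(c)* Let $\psi=L^\dagger b$. Then $\psi$ has mean zero, and $L\psi=b\neq0$ because $\mathbf 1^\top b=0$. Hence $R=\psi^\top L\psi>0$ and $\psi/R$ is feasible. Whenever $\varphi^\top b=1$,
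$$\mathcal E(\varphi)^2=\varphi^\top L\varphi=\frac1R+\Big(\varphi-\frac\psi R\Big)^{\!\top}L\Big(\varphi-\frac\psi R\Big).$$
The last term is nonnegative and vanishes exactly when $\varphi-\psi/R$ is constant.

*(d)* Across an edge $e$, the potential $\varphi_\star$ changes by at most $\mathcal C_\infty/w_e$. Summing along a shortest path gives $\varphi_\star(x)-\varphi_\star(y)\le\mathcal C_\infty d(x,y)$. So every coupling $\pi$ satisfies
$$1=\sum_{x,y}\pi(x,y)\big(\varphi_\star(x)-\varphi_\star(y)\big)\le\mathcal C_\infty\operatorname{cost}(\pi),$$
and $\mathcal W_1\ge1/\mathcal C_\infty$.

Conversely, take an optimal flow $J$ from (a) and put
$$\pi=F_J+\operatorname{diag}(\mu-F_J\mathbf 1).$$
This matrix is nonnegative off the diagonal. Its row sums are $\mu$, and by (1) its column sums are $\mu-BJ=\nu$. Since $d(x,y)\le1/w_{xy}$ on edges, its cost is at most $\sum_e|J_e|/w_e=1/\mathcal C_\infty$. Lemma 3.3 now gives $\mathcal W_1\le1/\mathcal C_\infty$. □
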